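# Kuhn-Tucker Multipliers for Integral Functionals without Lyapunov's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the duality theorem of Bourass and Giner for the problem $\inf\{I_f(x)+h(I_g(x)),\ x\in X\}$. Here $I_f$ and $I_g$ are a scalar and a finite dimensional integral functional on a complete, σ-finite, atomless measure space, $h$ is convex, and $X$ is a rich decomposable set. The theorem provides an exact multiplier and a pointwise formula for the dual problem when the infimum is finite and a relative interior condition holds. One elementary iteration replaces both Lyapunov's convexity theorem and the separation theorem for convex sets. Beyond basic analysis, the proof quotes only the measurable selection theorem.

*Keywords:* multipliers, stability, decomposable set, richness, integral functional, atomless measure

*Mathematics Subject Classification:* 49N15, 28B20, 46E30, 90C26

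## 1. Introduction

On an atomless measure space, problems with finitely many integral constraints admit multipliers although their integrands need not be convex. Early results are due to R. J. Aumann and M. Perles [3] and to J. P. Aubin and I. Ekeland [2]. A. Bourass and E. Giner [5, Theorem 5.1] extended the duality theorem of [2] to measurable integrands with extended real values, on any rich decomposable set. In [11], E. Giner applies their result to lower bounds of integral functionals.

The usual argument has three parts. Lyapunov's theorem shows that a set of integrals is convex, a separation theorem produces the multiplier, and minimization is interchanged with integration. This is the route of [5], and of N. Sagara [16] for constraints in Banach spaces. Lyapunov's theorem has several proofs of its own. That of J. Lindenstrauss [12] uses weak\* compactness and the Krein-Milman theorem, and that of F. Tardella [18] uses the Shapley-Folkman theorem; see also Z. Artstein [1].

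We prove the full statement of [5, Theorem 5.1] with the first two parts merged into one step. If no multiplier existed, finitely many functions would offer a descent in every direction. Switching to one of them on a small set, chosen by the pigeonhole principle, would then drive a residual to zero, which is impossible. The convexity of the set of integrals and of the performance function is never established or used. Nor do we use weak compactness, extreme points, an induction on the dimension, or the essential infima of [5, Section 3].

The iteration is modelled on the method of M. Frank and P. Wolfe [10] and on von Neumann's algorithm, described by G. B. Dantzig [8]. S. Moran et al. [13] derive convex separation from the related perceptron algorithm. For finite sums, J. F. Bonnans et al. [4] replace the convex combinations of [10] by random switches. Bounding each displacement by the decrease it produces, and then using completeness, is the idea of I. Ekeland's variational principle [9]. I have not found these ideas combined to prove the present theorem.

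In section 2, we separate the origin from the integrals of a decomposable set. In section 3, we compute the infimum of the Lagrangian. The argument there is the classical one of R. T. Rockafellar [14], [15, Theorem 14.60], adapted to rich sets; see [6] for general rules of this kind. In section 4, we deduce the duality theorem and the Kuhn-Tucker conditions.

## 2. Separation and decomposable sets

Throughout, $(\Omega,\tau,\mu)$ is a σ-finite measure space and $|\cdot|$ is the Euclidean norm. Integrals are taken with respect to $\mu$, over $\Omega$ unless indicated. A set of classes of measurable functions is *decomposable* if it contains $x1_A+y1_{\Omega\setminus A}$ whenever it contains $x$ and $y$, and $A\in\tau$.

In this section $\mu$ is atomless. We use this only through the following scalar fact, due to W. Sierpiński [17], whose standard proof we recall.

**Lemma 2.1.** *If $G\ge0$ is integrable and $N\ge1$ is an integer, then $\Omega$ has a measurable partition $A_1,\dots,A_N$ with $\int_{A_j}G=\frac1N\int G$ for every $j$.*

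**Proof.** The measure $\nu=G\mu$ is finite and atomless. It suffices to find, in any $S\in\tau$, a subset of prescribed measure $\theta\in[0,\nu(S)]$. Choose disjoint sets $B_1,B_2,\ldots\subset S$ successively, keeping their total measure at most $\theta$. At each stage, take a set whose measure is at least half the supremum allowed. If their union $B$ had $\nu(B)<\theta$, repeated splitting would give $F\subset S\setminus B$ with $0<\nu(F)\le\theta-\nu(B)$. This set was allowed at every stage, so $\nu(B_k)\ge\nu(F)/2$ for all $k$, which is absurd. ∎

The next statement could be deduced from Lyapunov's theorem and convex separation. Its direct proof is the point of this note.

**Theorem 2.2.** *Let $D\subset L_1(\Omega,\mathbb R^d)$ be nonempty and decomposable, let $C\subset\mathbb R^d$ be nonempty and convex, and set*
$$K=\Big\{\int v+c,\ v\in D,\ c\in C\Big\}.$$
*If $0\notin K$, then there is a nonzero $\lambda\in\operatorname{span}K$ such that $\langle\lambda,q\rangle\ge0$ for all $q\in K$.*

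**Proof.** Suppose not. Then the open sets $\{b,\ \langle b,q\rangle<0\}$, $q\in K$, cover the unit sphere of $\operatorname{span}K$. By compactness, there are $\delta>0$ and points $q_i=\int v_i+c_i$ of $K$, $1\le i\le m$, such that
$$\min_i\,\langle b,q_i\rangle\le-\delta|b|\qquad\text{for all } b\in\operatorname{span}K.\tag{1}$$
Let $Z$ be the set of measurable functions $z$ with $z(\omega)\in\{v_1(\omega),\dots,v_m(\omega)\}$ a.e. It lies in $D$ by decomposability. It is closed in $L_1$, because a convergent sequence has an a.e. convergent subsequence. Let $C_0\subset C$ be the compact convex hull of the $c_i$. Put $G=\max_{i,j}|v_i-v_j|$ and fix $R>\int G+\operatorname{diam}C_0$.

*One step.* Take $(z,c)\in Z\times C_0$. Its residual $b=\int z+c$ belongs to $K$, so $b\neq0$. Choose $i$ with $\langle b,q_i\rangle\le-\delta|b|$, set
$$N=\big\lceil R^2/(\delta|b|)\big\rceil,$$
and take the partition of Lemma 2.1. The $N$ vectors
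$$d_j=\int_{A_j}(v_i-z)+\frac{c_i-c}{N}$$
have norm at most $R/N$, and their sum is $q_i-b$. Since $\langle b,q_i-b\rangle\le-\delta|b|$, one of them satisfies $\langle b,d_j\rangle\le-\delta|b|/N$. For this $j$, put
$$z'=v_i1_{A_j}+z1_{\Omega\setminus A_j},\qquad c'=c+\frac{c_i-c}{N}.$$
Then $(z',c')\in Z\times C_0$, and its residual is $b'=b+d_j$. By the choice of $N$,
$$|b'|^2\le|b|^2-\frac{2\delta|b|}{N}+\frac{R^2}{N^2}\le|b|^2-\frac{\delta|b|}{N}.$$
Dividing $|b|^2-|b'|^2$ by $|b|+|b'|\le2|b|$ gives the first of the two estimates below; the second holds by construction:
$$|b|-|b'|\ge\frac{\delta}{2N},\qquad \|z'-z\|_1+|c'-c|\le\frac RN.\tag{2}$$

*Iteration.* Repeat this step from any starting pair, and let $b_k$ and $N_k$ be the successive residuals and integers. The first estimate in (2) gives $\sum_k1/N_k\le2|b_0|/\delta$. By the second, the pairs converge to some $(\bar z,\bar c)\in Z\times C_0$. Moreover $N_k\to\infty$, so $b_k\to0$ by the definition of $N_k$. Hence $0=\int\bar z+\bar c\in K$, a contradiction. ∎

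## 3. The infimum of the Lagrangian

In this section $\tau$ is $\mu$-complete, and $\mu$ may have atoms. We work in the setting of [5].

Let $E$ be a separable Banach space, and let $M$ be a multifunction from $\Omega$ to $E$ with graph in $\tau\otimes\mathcal B(E)$. Denote by $S_M$ the set of classes of its measurable selections. Let $X\subset S_M$ be decomposable and *rich* in $S_M$. Richness means that, for each $z\in S_M$, there are sets $\Omega_k$ of finite measure increasing to $\Omega$ up to a null set, and elements $x_k\in X$ with $x_k=z$ on $\Omega_k$.

The integrands $f:\Omega\times E\to\bar{\mathbb R}$ and $g:\Omega\times E\to\bar{\mathbb R}^n$ are $\tau\otimes\mathcal B(E)$ measurable. We write $f(x)$ for $\omega\mapsto f(\omega,x(\omega))$, and likewise $g(x)$. The upper integral of any function $v:\Omega\to\bar{\mathbb R}$ is
$$I_v=\inf\Big\{\int w,\ w\in L_1(\Omega,\mathbb R),\ v\le w\text{ a.e.}\Big\}.$$
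If $v$ is measurable and $I_v<\infty$, then $v^+$ is integrable, and $I_v=\int v^+-\int v^-$ by monotone convergence. Set $I_f(x)=I_{f(x)}$ and define $I_g(x)$ componentwise. Thus
$$\operatorname{Dom}I_g=\{x\in X,\ I_g(x)\in\mathbb R^n\}$$
consists of the $x\in X$ for which $g(x)$ is integrable.

Call $(x,w)$ *admissible* if $x\in\operatorname{Dom}I_g$, $w\in L_1(\Omega,\mathbb R)$ and $f(x)\le w$ a.e. The admissible pairs form a decomposable set. For $y^\star\in\mathbb R^n$, put
$$u_{y^\star}(\omega)=\inf\{f(\omega,e)+\langle y^\star,g(\omega,e)\rangle,\ e\in M(\omega),\ g(\omega,e)\in\mathbb R^n\}.$$

We use the von Neumann-Aumann selection theorem [7, Theorem III.22]: *if $\Gamma\in\tau\otimes\mathcal B(E)$ has nonempty sections, then there is a measurable $z:\Omega\to E$ with $(\omega,z(\omega))\in\Gamma$ for every $\omega$.*

**Lemma 3.1.** *If an admissible pair exists, then for every $y^\star\in\mathbb R^n$,*
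$$I_{u_{y^\star}}=\inf\Big\{\int w+\langle y^\star,I_g(x)\rangle,\ (x,w)\text{ admissible}\Big\}.$$

**Proof.** Denote the right hand side by $\beta$. Every admissible pair satisfies $u_{y^\star}\le w+\langle y^\star,g(x)\rangle$ a.e., so $I_{u_{y^\star}}\le\beta$.

Conversely, let $v$ be integrable with $u_{y^\star}\le v$ a.e. We must show that $\beta\le\int v$. After adding to $v$ a positive function of arbitrarily small integral, we may assume $u_{y^\star}<v$ a.e. Then almost every section of the measurable set
$$\{(\omega,e),\ e\in M(\omega),\ g(\omega,e)\in\mathbb R^n,\ f(\omega,e)+\langle y^\star,g(\omega,e)\rangle\le v(\omega)\}$$
is nonempty. The selection theorem, applied outside a null set, gives $z\in S_M$ with $g(z)$ finite and $f(z)\le v-\langle y^\star,g(z)\rangle$ a.e.

Take the sets $\Omega_k$ that richness provides for $z$, and let $B_k=\Omega_k\cap\{|g(z)|\le k\}$. Fix an admissible pair $(x_0,w_0)$. The pair equal to $(z,\,v-\langle y^\star,g(z)\rangle)$ on $B_k$ and to $(x_0,w_0)$ elsewhere is admissible. Indeed, its first component is $x_k1_{B_k}+x_01_{\Omega\setminus B_k}\in X$, and $g(z)$ is integrable on $B_k$. Therefore
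$$\beta\le\int_{B_k}v+\int_{\Omega\setminus B_k}\big(w_0+\langle y^\star,g(x_0)\rangle\big).$$
The sets $B_k$ increase to $\Omega$ up to a null set, so the right hand side tends to $\int v$. ∎

## 4. Duality and Kuhn-Tucker conditions

We keep the assumptions of section 3 and suppose in addition that $\mu$ is atomless. Let $h:\mathbb R^n\to\bar{\mathbb R}$ be convex, with domain $\operatorname{dom}h=\{h<\infty\}$ and conjugate $h^\star(y^\star)=\sup_a\{\langle y^\star,a\rangle-h(a)\}$. With the convention $\infty+(-\infty)=\infty$, the problem and its performance function are
$$(\mathcal P)\qquad\inf\{I_f(x)+h(I_g(x)),\ x\in\operatorname{Dom}I_g\},$$
$$p(y)=\inf\{I_f(x)+h(I_g(x)+y),\ x\in\operatorname{Dom}I_g\}.$$
The problem is *stable* if $\partial p(0)\ne\emptyset$, that is, if some $y^\star$ satisfies $p(y)\ge p(0)+\langle y^\star,y\rangle$ for all $y$. Set
$$r_{I_f}(I_g)=\{I_g(x),\ x\in\operatorname{Dom}I_g,\ I_f(x)<\infty\}.$$

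Following [5, Definition 4.4], for a set $Q$ containing the origin, $0\in\operatorname{ri}Q$ means that the closure of $\mathbb R_+Q$ is a vector space. This holds in particular if $0$ is interior to $Q$ relative to its affine hull, so the usual meaning is covered.

**Theorem 4.1** (Bourass and Giner [5, Theorem 5.1]). *Assume that $\inf(\mathcal P)$ is finite and that $0\in\operatorname{ri}\big(\operatorname{dom}h-r_{I_f}(I_g)\big)$. Then $(\mathcal P)$ is stable and*
$$\inf(\mathcal P)=\max_{y^\star\in\mathbb R^n}\big\{I_{u_{y^\star}}-h^\star(y^\star)\big\}.$$
*The maximizers are the elements of $\partial p(0)$.*

**Proof.** Put $\alpha=p(0)=\inf(\mathcal P)$ and $Q=\operatorname{dom}h-r_{I_f}(I_g)$. Since $\alpha$ is finite, admissible pairs exist and $\operatorname{dom}h\ne\emptyset$. For real $t$, the inequality $p(y)<t$ says that $t=\int w+s$ for some admissible $(x,w)$ and some real $s>h(I_g(x)+y)$. In other words,
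$$\{(y,t),\ p(y)<t\}=\Big\{\Big(a-I_g(x),\ \int w+s\Big),\ (x,w)\text{ admissible},\ h(a)<s\Big\}.\tag{3}$$
The projection of this set on $\mathbb R^n$ is $Q$.

*Stability.* Apply Theorem 2.2 to
$$D=\{(-g(x),w),\ (x,w)\text{ admissible}\},\qquad C=\{(a,s-\alpha),\ h(a)<s\}.$$
By (3), $K=\{(y,t-\alpha),\ p(y)<t\}$, which does not contain the origin. We obtain a nonzero vector $(-y^\star,\theta)\in\operatorname{span}K$ such that
$$\theta(t-\alpha)\ge\langle y^\star,y\rangle\qquad\text{whenever }p(y)<t.$$
In particular $y^\star\in\operatorname{span}Q$, and letting $t\to\infty$ shows that $\theta\ge0$.

If $\theta=0$, then $\langle y^\star,\cdot\rangle\le0$ on the closure of $\mathbb R_+Q$. By assumption this closure is $\operatorname{span}Q$, which contains $y^\star$. Then $y^\star=0$, which is excluded. Hence $\theta>0$, and $y^\star/\theta\in\partial p(0)$.

*Duality.* For any $y^\star\in\mathbb R^n$, minimize $t-\langle y^\star,y\rangle$ over both sides of (3). On the right, the variables $(x,w)$ and $(a,s)$ separate, and neither of the two infima is $+\infty$. Lemma 3.1 gives
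$$\inf_y\{p(y)-\langle y^\star,y\rangle\}=I_{u_{y^\star}}-h^\star(y^\star).$$
The left hand side is at most $p(0)$, with equality exactly when $y^\star\in\partial p(0)$. ∎

Taking for $h$ the indicator function of a convex set gives the constrained form [5, Corollary 5.2].

**Corollary 4.2.** *Let $A\subset\mathbb R^n$ be convex, with $0\in\operatorname{ri}\big(A-r_{I_f}(I_g)\big)$. If the infimum below is finite, then*
$$\inf\{I_f(x),\ x\in X,\ I_g(x)\in A\}=\max_{y^\star\in\mathbb R^n}\Big\{I_{u_{y^\star}}-\sup_{a\in A}\langle y^\star,a\rangle\Big\}.$$

We also recover the pointwise conditions of [5, Proposition 5.8].

**Corollary 4.3** (Kuhn-Tucker conditions). *Under the assumptions of Theorem 4.1, the following assertions are equivalent for $x_0\in\operatorname{Dom}I_g$:*

*(i) $x_0$ is a minimizer of $(\mathcal P)$;*

*(ii) some $y^\star\in\partial h(I_g(x_0))$ satisfies $f(x_0)+\langle y^\star,g(x_0)\rangle=u_{y^\star}$ a.e.*

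**Proof.** Write $a=I_g(x_0)$ and $\varphi=f(x_0)+\langle y^\star,g(x_0)\rangle$, so that $\varphi\ge u_{y^\star}$ a.e. If (ii) holds, then
$$I_f(x_0)+h(a)=I_\varphi-h^\star(y^\star)=I_{u_{y^\star}}-h^\star(y^\star)\le\inf(\mathcal P).$$

If (i) holds, take $y^\star\in\partial p(0)$. Theorem 4.1 gives
$$\big(I_\varphi-I_{u_{y^\star}}\big)+\big(h(a)+h^\star(y^\star)-\langle y^\star,a\rangle\big)=0,$$
with every term finite. Both brackets are nonnegative, so both vanish. The second gives $y^\star\in\partial h(a)$. Each set $\{u_{y^\star}<t\}$ is the projection on $\Omega$ of an element of $\tau\otimes\mathcal B(E)$, and such projections belong to $\tau$ [7, Theorem III.23]. Thus $u_{y^\star}$ is measurable, and the first bracket gives $\varphi=u_{y^\star}$ a.e. ∎

**Remark 4.4.** The selection theorem enters the proof of Theorem 4.1 only through the formula involving $u_{y^\star}$, and that formula implies it, up to a null set, on atomless spaces. Indeed, let $\Gamma\in\tau\otimes\mathcal B(E)$ have nonempty sections, and let $\rho>0$ be integrable. Take $M\equiv E$, $X=S_M$, $g=0$, $h=0$, and $f(\omega,e)=\rho(\omega)(1-1_\Gamma(\omega,e))$. The formula gives a sequence $x_k$ with $I_f(x_k)\to0$. For almost every $\omega$, some $x_k(\omega)$ lies in the section of $\Gamma$, and choosing the first such $k$ defines a measurable selection.

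## References

[1] Z. Artstein: Yet another proof of the Lyapunov convexity theorem, Proc. Amer. Math. Soc. 108 (1990) 89–91.

[2] J. P. Aubin, I. Ekeland: Minimisation de critères intégraux, C. R. Acad. Sci. Paris, Sér. A 281 (1975) 285–288.

[3] R. J. Aumann, M. Perles: A variational problem arising in economics, J. Math. Anal. Appl. 11 (1965) 488–503.

[4] J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, C. Wan: Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution, arXiv:2204.02366 (2022).

[5] A. Bourass, E. Giner: Kuhn-Tucker conditions and integral functionals, J. Convex Analysis 8 (2001) 533–553.

[6] M. N. Bùi, P. L. Combettes: Interchange rules for integral functions, arXiv:2305.04872 (2023).

[7] C. Castaing, M. Valadier: Convex Analysis and Measurable Multifunctions, Lecture Notes Math. 580, Springer (1977).

[8] G. B. Dantzig: An ε-precise feasible solution to a linear program with a convexity constraint in 1/ε² iterations independent of problem size, Technical Report SOL 92-5, Stanford University (1992).

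[9] I. Ekeland: On the variational principle, J. Math. Anal. Appl. 47 (1974) 324–353.

[10] M. Frank, P. Wolfe: An algorithm for quadratic programming, Naval Res. Logist. Quart. 3 (1956) 95–110.

[11] E. Giner: Lagrange multipliers and lower bounds for integral functionals, J. Convex Analysis 17 (2010) 301–308.

[12] J. Lindenstrauss: A short proof of Liapounoff's convexity theorem, J. Math. Mech. 15 (1966) 971–972.

[13] S. Moran, I. Nachum, I. Panasoff, A. Yehudayoff: On the perceptron's compression, arXiv:1806.05403 (2018).

[14] R. T. Rockafellar: Integral functionals, normal integrands and measurable selections, Lecture Notes Math. 543, Springer (1976) 157–207.

[15] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer (1998).

[16] N. Sagara: Optimality conditions for nonconvex variational problems with integral constraints in Banach spaces, arXiv:1902.09533 (2019).

[17] W. Sierpiński: Sur les fonctions d'ensemble additives et continues, Fund. Math. 3 (1922) 240–246.

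[18] F. Tardella: A new proof of the Lyapunov convexity theorem, SIAM J. Control Optim. 28 (1990) 478–481.
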